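# Ill-Posedness and the Dimension of Solution Sets for Quasivariational Inequalities with a Typical Contractive Constraint Map

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** 49J40, 49K40, 28A78, 54E52.

**Key words:** Quasivariational inequalities, extended well-posedness, Baire category, packing dimension, Hausdorff dimension.

**Abstract.** We study quasivariational inequalities with a Lipschitz operator and a bounded, convex-valued constraint map that is a contraction for the Hausdorff distance, with any fixed constant $\ell\in(0,1)$. The parameter translates the operator and the constraint sets. It is called binding if the translated operator stays away from zero at nearly feasible points. In $\mathbb R^n$, $n\ge2$, we prove that for a Baire-typical constraint map the solution set has packing dimension at least $(n-1)/2$, for every operator and every binding parameter. The dimension equals $n-1$ when the constraint sets are not translated, and $(n-1)/2$ for almost every binding parameter. For a dense set of constraint maps, the bound $(n-1)/2$ also holds for Hausdorff dimension. In a separable infinite-dimensional Hilbert space, for each fixed operator and a typical constraint map, there is no solution and no approximating sequence on an open dense set of binding parameters.

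## 1. Introduction

A problem is well-posed if it has a unique solution and all approximating sequences converge to it. Lucchetti & Patrone [12] carried this notion from minimization to variational inequalities, and Zolezzi [18] introduced a parametric form, called extended well-posedness. Lignola [10] treated quasivariational inequalities (QVI), whose constraint set $S(u)$ depends on the unknown. Zhang, He & Gao [17] studied extended well-posedness for QVI and related it, in finite dimensions, to unique solvability.

This leaves open how often a QVI is uniquely solvable. For neighbouring problems the answer is favourable: most nonexpansive maps of a bounded closed convex set have a unique fixed point [5], and most maximal monotone operators have a unique zero [16]. For QVI, the uniqueness theorems of Noor & Oettli [14], Nesterov & Scrimali [13] and Wachsmuth [15] need the projection onto $S(u)$ to be Lipschitz in $u$. This can fail for simple obstacle constraints [15, Section 2]. A weaker hypothesis, used together with compactness by Kunze & Monteiro Marques [9], is that $S$ is a contraction for the Hausdorff distance. It only makes the projection Hölder of order $1/2$ [2]. Examples of non-uniqueness are well known, but one might hope that they disappear under small perturbations of the data.

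We show that among Hausdorff contractions ill-posedness is the rule, however small the contraction constant, and we measure it exactly. Throughout, operators are Lipschitz, and the parameter translates the operator and the constraint sets.

- In $\mathbb R^n$, the solution set has packing dimension at most $(n-1)/2$ for almost every parameter (Theorem 3.1).
- For $n\ge2$ and typical $S$, this dimension is at least $(n-1)/2$ for *every* operator and *every* binding parameter (Theorem 4.7). For a dense set of maps $S$, the same holds for Hausdorff dimension (Theorem 4.5).
- For $n\ge2$ and typical $S$, the packing dimension is $n-1$ at every binding parameter that leaves the constraints untranslated (Theorem 5.2).
- In separable infinite-dimensional Hilbert space, for a given operator and typical $S$, most binding parameters admit no approximating sequence (Theorem 5.3).

So, for typical $S$ in $\mathbb R^n$, a random binding translation halves the packing dimension of the solution set, and no binding translation does better. These statements concern the class of all contractions, not special subclasses such as translates of one set.

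Several tools are borrowed. The counting in Section 3 and the lacunary series in Section 4 follow the theory of level sets of Hölder functions [8]; for level sets of typical continuous functions see [4]. Lemma 4.1 uses a random "dense forest" (cf. Alon [1]), and Lemma 4.6 uses Fort's essential solutions [7]. The use of Lipschitz retractions [3] to remove approximate fixed points is as in [11].

## 2. Preliminaries

Let $E$ be a real Hilbert space and fix $\ell\in(0,1)$. We write $B(u,r)$ for closed balls, $\mathbb B=B(0,1)$, $H$ for the Hausdorff distance, and $\Pi_\xi$ for the orthogonal projection onto $\xi^\perp$.

Let $\mathcal S_\ell$ be the set of maps $S:E\to2^E$ with nonempty closed convex values and bounded range such that
$$H(S(u),S(v))\le\ell\|u-v\|,\qquad\forall u,v\in E.$$
It is complete for the metric $D(S,S')=\sup_uH(S(u),S'(u))$. A property holds for *typical* $S$ if it holds on a dense $G_\delta$ subset of $\mathcal S_\ell$. The support function of $S$ is $\sigma(u,\xi)=\sup_{v\in S(u)}\langle v,\xi\rangle$, and that of $S_j$ is $\sigma_j$. Recall that $H$ equals the uniform distance between support functions on the unit sphere.

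An *operator* is a Lipschitz map $F:E\to E$. For $p=(f,g)\in P=E\times E$, we consider
$$(\mathrm{QVI})_p\qquad u\in S(u)+g\quad\text{and}\quad\langle F(u)-f,u-v\rangle\le0,\quad\forall v\in S(u)+g.$$
Its solution set is $T(p)$. A point is *feasible* if it satisfies the first condition.

**Definition 2.1** (cf. [17]). A sequence $\{u_k\}$ is *approximating* at $p$ if there are $(f_k,g_k)\to p$ and $\varepsilon_k\downarrow0$ such that
$$d(u_k,S(u_k)+g_k)\le\varepsilon_k,\qquad\langle F(u_k)-f_k,u_k-v\rangle\le\varepsilon_k,\quad\forall v\in S(u_k)+g_k.$$
The problem is *well-posed at $p$* if it has a unique solution and every approximating sequence converges to it. It is *extended well-posed* if this holds at every $p$.

When $g$ and $g_k$ are kept equal to $0$, these are the notions of [17] for the bifunction $h(f,u,d)=\langle F(u)-f,d\rangle$.

**Definition 2.2.** The parameter $p$ is *binding* if
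$$\inf_{u\in E}\big(\|F(u)-f\|+d(u,S(u)+g)\big)>0.\tag{2.1}$$

This condition is open in $(S,p)$. For fixed $g$, it holds whenever $\|f\|$ is large. In $\mathbb R^n$ it says that no feasible point solves the unconstrained equation $F(u)=f$.

Where $F(u)\ne f$, put
$$\nu(u)=\frac{f-F(u)}{\|f-F(u)\|}.$$
Such a point $u$ is a solution if and only if $u-g$ maximizes $\langle\cdot,\nu(u)\rangle$ over $S(u)$. For $L\ge1$, a solution $u_0$ is *$L$-regular* if $\nu$ is defined and $L$-Lipschitz on $B(u_0,1/L)$.

**Lemma 2.3.** *Let $E=\mathbb R^n$, and fix $F$ and $p$.*

*(i) $T(p)$ is nonempty and compact. If $S_k\to S$, every limit of solutions for $S_k$ is a solution for $S$.*

*(ii) If $p$ is binding for $S$, there is $L$ such that all solutions for all $S'$ near $S$ are $L$-regular.*

*Proof.* The solutions are the fixed points of the bounded continuous map that sends $u$ to the projection of $u-F(u)+f$ onto $S(u)+g$. Brouwer's theorem and passage to the limit give (i).

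Let $b$ be the infimum in (2.1), and let $D(S,S')\le b/2$. Every solution $u_0$ for $S'$ has $\|F(u_0)-f\|\ge b/2$. Hence (ii) holds with $L=\max\{1,8\operatorname{Lip}(F)/b\}$. □

**Lemma 2.4.** *Let $C,C'\subset\mathbb R^n$ be compact and convex with $H(C,C')\le\tau$. Let $\|\xi\|=1$ and $0<t\le1/2$. Suppose that the support function $\sigma_C$ is $C^2$ on $B(\xi,t)$, with Hessian of norm at most $\Lambda$. Then every maximizer $x'$ of $\langle\cdot,\xi\rangle$ over $C'$ satisfies*
$$\|x'-\nabla\sigma_C(\xi)\|\le3\tau/t+\Lambda t.$$

*Proof.* For every unit vector $e$,
$$t\langle x',e\rangle\le\sigma_{C'}(\xi+te)-\sigma_{C'}(\xi)\le3\tau+t\langle\nabla\sigma_C(\xi),e\rangle+\Lambda t^2.\qquad\square$$

In $\mathbb R^n$, $n\ge2$, we call $S$ *smooth* if:

- $S\in\mathcal S_{\ell_0}$ for some $\ell_0<\ell$;
- $\sigma$ is $C^\infty$ for $\xi\neq0$, and each derivative is bounded on $\{\|\xi\|=1\}$;
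- for some $\rho>0$, all the functions $\sigma(u,\cdot)-\rho\|\cdot\|$ are convex.

Smooth maps are dense in $\mathcal S_\ell$. Indeed, $\sigma$ is approximated by
$$(1-\rho)\int_{SO(n)}\int_{\mathbb R^n}\sigma(u-v,Q\xi)\chi_1(v)\chi_2(Q)\,dv\,dQ+\rho\|\xi\|,$$
where $\rho$ is small and $\chi_1,\chi_2$ are smooth probability densities supported near $0$ and near the identity.

We write $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ for the Hausdorff, packing and upper box dimensions.

**Lemma 2.5** ([6, Chapters 3 and 4]). *For $A\subset\mathbb R^n$,*
$$\dim_HA\le\dim_PA=\inf\Big\{\sup_i\overline{\dim}_BA_i:\ A\subset\bigcup_{i=1}^\infty A_i,\ A_i\text{ compact}\Big\}.$$
*If $A$ carries a probability measure giving mass $O(r^\gamma)$ to every set of diameter $r$, then $\dim_HA\ge\gamma$.*

**Lemma 2.6** ([3]). *In an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

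## 3. Upper Bounds for the Dimension of the Solution Set

We begin with two estimates that hold for every constraint map.

**Theorem 3.1.** *Let $E=\mathbb R^n$, let $S\in\mathcal S_\ell$, and let $F$ be an operator. Then:*

*(i) $\dim_PT(p)\le n-1$ for every binding $p$;*

*(ii) $\dim_PT(p)\le(n-1)/2$ for Lebesgue almost every $p\in\mathbb R^{2n}$.*

*Proof.* (i) If $u,u'\in T(p)$, then $d(u'-g,S(u))\le\ell\|u'-u\|$, so $\langle\nu(u),u'-u\rangle\le\ell\|u'-u\|$. The same holds with $u$ and $u'$ exchanged. For solutions near a fixed $u_0\in T(p)$, it follows that
$$|\langle\nu(u_0),u'-u\rangle|\le\tfrac{1+\ell}2\|u'-u\|.$$
Thus $\Pi_{\nu(u_0)}$ is bi-Lipschitz on $T(p)$ near $u_0$, which proves (i).

(ii) Restrict $p$ to a ball, fix $\kappa>0$, and put
$$T_\kappa(p)=\{u\in T(p):\|F(u)-f\|\ge\kappa\}.$$
Below, $r>0$ is small and $C$ is independent of $r$ and $p$. All solutions lie in one bounded set. Cover it by at most $Cr^{-n}$ balls $B(a,r)$, and let $N_r(p)$ be the number of these that meet $T_\kappa(p)$.

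Fix a centre $a$ and make the volume-preserving change of variables
$$x=a-g,\qquad z=x+f-F(a).$$
Let $x_0$ be the projection of $z$ onto $S(a)$. It depends only on $z$.

Suppose that $u\in T_\kappa(p)\cap B(a,r)$. Test the inequality for $u$ at a point of $S(u)+g$ within $\ell r$ of $x_0+g$. This gives
$$\langle z-x_0,x_0-x\rangle+\|x_0-x\|^2=\langle z-x,x_0-x\rangle\le Cr.$$
Since $d(x,S(a))\le2r$, we also have $\langle z-x_0,x_0-x\rangle\ge-Cr$. Therefore
$$\|x-x_0\|\le C\sqrt r,\qquad|\langle z-x_0,x-x_0\rangle|\le Cr,\qquad\|z-x_0\|\ge\kappa/2.$$
For fixed $z$, these conditions confine $x$ to a set of volume at most $Cr^{(n+1)/2}$. Since $z$ is bounded, summing over the centres gives
$$\int N_r(p)\,dp\le Cr^{-(n-1)/2}.$$
Hence $\sum_jj^{-2}2^{-j(n-1)/2}N_{2^{-j}}(p)$ is finite almost everywhere. So $\overline{\dim}_BT_\kappa(p)\le(n-1)/2$ for almost every $p$.

A solution with $F(u)=f$ can lie in $B(a,r)$ only if $\|f-F(a)\|\le Cr$. The number of balls containing such solutions therefore has integral at most $C$. By Fatou's lemma, there are finitely many such solutions for almost every $p$. Taking $\kappa=1,1/2,1/3,\dots$ and using Lemma 2.5 proves (ii). □

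## 4. Lower Bounds for Every Binding Parameter

In this section $E=\mathbb R^n$, $n\ge2$, and $\theta=(1-\ell)/6$. We shall add to the support function a small oscillation that splits each solution into many. A *$\mu$-packing* is a family of closed balls of radius $1/\mu$ whose centres are at least $4/\mu$ apart.

**Lemma 4.1.** *There are $N\ge1$ and a smooth function $\psi(y,z)$ on $\mathbb R^n\times\mathbb R^n$, periodic in every coordinate, with the following property. For all $y_0,z_0,\zeta\in\mathbb R^n$ with $\|\zeta\|\le2$, there is a point $c$ such that*
$$\|c-y_0\|\le N+1,\qquad|\langle\zeta,c-y_0\rangle|\le2\theta,$$
$$\nabla_z\psi(c+y,z)=y\quad\text{whenever }\|y\|\le1,\ \|z-z_0\|\le1.$$

*Proof.* For a large integer $N$, take a Poisson process of intensity one on $(\mathbb R^n/N\mathbb Z^n)\times(\mathbb R^n/10\mathbb Z^n)$. Keep a point $(c,z_c)$ if $c$ is at distance more than $4$ from the first component of every other point.

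For given $(y,z)$, consider the event that exactly one point has its first component in $B(y,5)$, and that this point lies in $B(y,\theta/2)\times B(z,1/2)$. Such a point is kept. The event has a probability $\pi_0>0$ independent of $y$, $z$ and $N$.

For a unit vector $e$, the events attached to $(y_0+11je,z_0)$, $0\le j\le N/22$, are independent. They all fail with probability at most $(1-\pi_0)^{N/22}$. Let $y_0$, $z_0$ and $e$ range over nets of mesh $\theta/4$, $1/2$ and $\theta/(2N)$. The number of triples is polynomial in $N$, so for large $N$ some realization succeeds for all of them.

Lift its kept points periodically. For arbitrary $y_0,z_0,e$, there is then a kept point with $c$ within $\theta$ of the segment $y_0+[0,N]e$ and with $z_c$ within $1$ of $z_0$ modulo $10\mathbb Z^n$. Since $n\ge2$, we may take $e\perp\zeta$, which gives the two inequalities. Finally, put
$$\psi(y,z)=\sum_c\chi(y-c)\,\langle y-c,\Theta(z-z_c)\rangle.$$
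Here $\chi$ is smooth, equal to $1$ on $\mathbb B$ and supported in $2\mathbb B$. The map $\Theta$ is smooth, $10\mathbb Z^n$-periodic and equal to the identity on $3\mathbb B$. □

We fix $N$ and $\psi$, and put $c_0=(1-\ell)/(32(N+3))$.

**Lemma 4.2.** *Let $\phi$ be $3$-Lipschitz on $B(u_0,s)$, with $\phi(u_0)=0$. Suppose that $\phi$ increases at rate at least $(1-\ell)/2$ along a unit vector $\xi_0$, and that $c_0s\mu\ge1$. Then $\phi$ has at least $(c_0s\mu)^{n-1}$ zeros $u_1$ such that, for any choice of points $c$ with $\|c-\mu u_1\|\le N+1$, the balls $B(c/\mu,1/\mu)$ form a $\mu$-packing in $B(u_0,s)$.*

*Proof.* If $v\perp\xi_0$ and $\|v\|\le(1-\ell)s/16$, the line $u_0+v+\mathbb R\xi_0$ contains a zero in $B(u_0,s/2)$. Let $v$ run through a maximal $(2N+6)/\mu$-separated subset of this $(n-1)$-dimensional ball. Comparing volumes gives the count. The balls lie in $B(u_0,s)$ because $(N+2)/\mu\le s/2$. □

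**Lemma 4.3.** *Let $\|\xi\|=1$ and $\|\zeta-\xi\|\le\ell$. Let $\Gamma$ be a set-valued map from $\mathbb B$ to $\xi^\perp\times\mathbb R$ with closed graph and nonempty convex values. Suppose that*
$$\|a-\Pi_\xi y\|\le\theta,\qquad|b-\langle\zeta,y\rangle|\le3\theta,\qquad\forall y\in\mathbb B,\ (a,b)\in\Gamma(y).\tag{4.1}$$
*Then $0\in\Gamma(y)$ for some $y\in\mathbb B$.*

*Proof.* Since $\langle\zeta,\xi\rangle\ge1-\ell$, the map $Jy=(\Pi_\xi y,\langle\zeta,y\rangle)$ is invertible, and $\|J^{-1}(a,b)\|\le(3\|a\|+|b|)/(1-\ell)$. By (4.1), $y\mapsto y-J^{-1}\Gamma(y)$ maps $\mathbb B$ into itself. Kakutani's theorem gives a fixed point. □

For $0<\eta\le1\le\lambda$, define
$$w_{\eta,\lambda}(u,\xi)=\eta\lambda^{-2}\|\xi\|\,\psi\big(\lambda^2u,\lambda\xi/\|\xi\|\big).$$
There is $C_0=C_0(n,\ell)\ge1$ such that $w=w_{\eta,\lambda}$ satisfies, for $\|\xi\|=1$ and $i+j\le2$,
$$\|\nabla_u^i\nabla_\xi^jw\|\le C_0\eta\lambda^{2i+j-2},\qquad\nabla_\xi w=w\,\xi+\eta\lambda^{-1}\Pi_\xi\nabla_z\psi(\lambda^2u,\lambda\xi).\tag{4.2}$$
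In particular, $w$ is $C_0\eta$-Lipschitz in $u$. Moreover, $C_0\eta\|\xi\|+w$ is convex in $\xi$, because the Hessian $\nabla_\xi^2w$ annihilates $\xi$ and the Hessian of the norm is $\Pi_\xi$. Put $\eta_0=\theta/(3C_0)$.

**Lemma 4.4.** *For each $L\ge1$ there is $\kappa=\kappa(n,\ell,L)\in(0,1/L]$ with the following property. Assume that:*

*(i) $S_0\in\mathcal S_\ell$, $\sigma_0$ is $C^2$ for $\xi\ne0$, and for some $\Lambda\ge1$,*
$$\|\nabla_\xi^2\sigma_0\|\le\Lambda,\quad\|\nabla_u\nabla_\xi\sigma_0\|\le\Lambda,\quad\|\nabla_u^2\sigma_0\|\le\Lambda^2\qquad(\|\xi\|=1);$$

*(ii) $\eta\le\eta_0$, and $\sigma_0+w_{\eta,\lambda}$ is the support function of some $S_1\in\mathcal S_\ell$;*

*(iii) $s=\kappa\eta/(\lambda\Lambda)$ satisfies $c_0s\lambda^2\ge1$.*

*Then $S_1$ has a neighbourhood $\mathcal N$ such that, for all $F$ and $p$ and every $L$-regular solution $u_0$ for $S_0$, the ball $B(u_0,s)$ contains a $\lambda^2$-packing of at least $(c_0s\lambda^2)^{n-1}$ balls, each containing a solution for every $S'\in\mathcal N$.*

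*Proof.* The constants in $O(\cdot)$ depend only on $n,\ell,L$. By (iii), $\Lambda/\lambda\le\kappa$. On $B(u_0,s)$ define
$$R(u)=u-g-\nabla_\xi\sigma_0(u,\nu(u)),\qquad\zeta(u)=\nu(u)-\nabla_u\sigma_0(u,\nu(u)),$$
$$\phi(u)=\langle R(u),\nu(u)\rangle=\langle u-g,\nu(u)\rangle-\sigma_0(u,\nu(u)).$$
The Lipschitz constants of $R$ and $\zeta$ are $O(\Lambda)$ and $O(\Lambda^2)$. Since $R(u_0)=0$, we have $\|R\|=O(\kappa\eta/\lambda)$. Almost everywhere along any segment,
$$\dot\phi=\langle\zeta,\dot u\rangle+\langle R,\dot\nu\rangle.\tag{4.3}$$
Also $\|\zeta-\nu(u_0)\|\le\ell+O(\kappa)$. For small $\kappa$, Lemma 4.2 therefore applies with $\xi_0=\nu(u_0)$ and $\mu=\lambda^2$.

Let $u_1$ be one of the resulting zeros, and put $\xi=\nu(u_1)$ and $\zeta_1=\zeta(u_1)$. Take $c$ from Lemma 4.1 for the triple $(\lambda^2u_1,\lambda\xi,\zeta_1)$. Consider the points
$$u=\lambda^{-2}(c+y),\qquad y\in\mathbb B.$$
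They satisfy $\|u-u_1\|=O(\lambda^{-2})$, and hence $\lambda\|\nu(u)-\xi\|=O(\kappa)$. For small $\kappa$, Lemma 4.1 and (4.3) give
$$\nabla_z\psi(\lambda^2u,\lambda\nu(u))=y,\qquad|\lambda^2\phi(u)-\langle\zeta_1,y\rangle|\le2\theta+O(\kappa).$$

Let $x'$ maximize $\langle\cdot,\nu(u)\rangle$ over $S'(u)$, and put $R'=u-g-x'$. By (4.2),
$$R'=R(u)-\eta\lambda^{-1}\Pi_{\nu(u)}y-w(u,\nu(u))\,\nu(u)+e,$$
where $e=\nabla_\xi\sigma_1(u,\nu(u))-x'$. By Lemma 2.4, $\|e\|\le\kappa\eta\lambda^{-2}$ for all $S'$ in a neighbourhood $\mathcal N$ of $S_1$ that does not depend on $F$, $p$ or $u$. Set
$$a=-\lambda\eta^{-1}\Pi_\xi R',\qquad b=\lambda^2\langle R',\nu(u)\rangle.$$
Then
$$\|a-\Pi_\xi y\|=O(\kappa),\qquad|b-\langle\zeta_1,y\rangle|\le2\theta+C_0\eta+O(\kappa).$$
So (4.1) holds for small $\kappa$.

As $x'$ varies, the pairs $(a,b)$ form a nonempty convex set $\Gamma(y)$, and $\Gamma$ has closed graph. Lemma 4.3 gives $y$ and $x'$ with $a=0$ and $b=0$. Then $R'$ is parallel to $\xi$ and orthogonal to $\nu(u)$. Since $\langle\xi,\nu(u)\rangle>0$, we get $R'=0$, so $u$ is a solution for $S'$. □

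Iterating this lemma shows that Theorem 3.1(ii) is sharp even for Hausdorff dimension.

**Theorem 4.5.** *Let $n\ge2$. There is a dense set of maps $S\in\mathcal S_\ell$ such that, for every operator $F$ and every binding $p$,*
$$\dim_HT(p)\ge\frac{n-1}2.$$

*Proof.* Let $S_0$ be smooth, with constants $\ell_0$ and $\rho$, and let it satisfy Lemma 4.4(i) with $\Lambda_0$. Take an arbitrarily small $\eta_*\in(0,\eta_0]$ with $C_0\eta_*<\min\{\rho,\ell-\ell_0\}$. Put
$$\eta_k=2^{-k}\eta_*,\qquad\lambda_k=2^{k^3+1}\Lambda_0,\qquad\sigma_k=\sigma_0+\sum_{j=1}^kw_{\eta_j,\lambda_j}.$$
By (4.2), $\sigma_k$ is the support function of a map $S_k\in\mathcal S_\ell$ that satisfies Lemma 4.4(i) with $\Lambda=\lambda_k$. The maps $S_k$ converge to some $S$ with $D(S,S_0)\le C_0\eta_*$.

Fix $F$ and a parameter $p$ that is binding for $S$. By Lemma 2.3, there are $L$ and $k_0\ge1$ such that all solutions for $S_k$, $k\ge k_0$, are $L$-regular. After increasing $k_0$, Lemma 4.4 applies to the pair $S_{k-1},S_k$ for every $k>k_0$. It assigns to each solution for $S_{k-1}$
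$$M_k=\big\lceil(c_0\kappa\eta_k\lambda_k/\lambda_{k-1})^{n-1}\big\rceil$$
solutions for $S_k$. They lie within $(\lambda_k\lambda_{k-1})^{-1}$ of it, and are at least $2\lambda_k^{-2}$ apart.

Starting from one solution for $S_{k_0}$, we obtain a tree. Since
$$\sum_{j>k}(\lambda_j\lambda_{j-1})^{-1}\le\tfrac12\lambda_k^{-2},$$
every branch converges to a point of $T(p)$. Two branches that separate at generation $k$ have limits at least $\lambda_k^{-2}$ apart.

Transfer the uniform probability measure on the branches to $T(p)$. A set of diameter $r\in[\lambda_{k+1}^{-2},\lambda_k^{-2})$ has mass at most
$$(M_{k_0+1}\cdots M_k)^{-1}\le2^{-(n-1)k^3+O(k^2)}=r^{(n-1)/2-o(1)}.$$
Lemma 2.5 completes the proof. □

**Example 4.1.** Start the construction from $S_0\equiv\mathbb B$, and let $F$ be the identity. The sets $S(u)$ are as close to the unit ball as we wish, and $\sigma$ is $C^1$ in $u$ and $C^2$ in $\xi\ne0$. The problem asks for a point $u$ that is the projection of $f$ onto $S(u)+g$. Whenever $\|f-g\|\ge2$, these points form a set of Hausdorff dimension at least $(n-1)/2$.

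We now turn to typical maps. For $\gamma>0$, $P_0\subset P$ and $k\ge1$, let $\mathcal G_k(\gamma,P_0)$ consist of those $S\in\mathcal S_\ell$ for which there are a map $\hat S\in\mathcal S_\ell$ with $D(S,\hat S)<1/k$, a number $\mu\ge k$ and a neighbourhood $\mathcal N$ of $S$ with this property:

> For every $F$, every $p\in P_0$ and every $k$-regular solution $u_0$ for $\hat S$, the ball $B(u_0,1/k)$ contains a $\mu$-packing of at least $\mu^{\gamma-1/k}$ balls, each containing a solution for every $S'\in\mathcal N$.

Each set $\mathcal G_k(\gamma,P_0)$ is open.

**Lemma 4.6.** *If $S\in\bigcap_k\mathcal G_k(\gamma,P_0)$, then $\dim_PT(p)\ge\gamma$ for every operator and every binding $p\in P_0$.*

*Proof.* Call a closed ball *stable* if it contains a solution for every $S'$ close enough to $S$. By Lemma 2.3(i), a large ball is stable. Let $Z$ be the set of points $u$ such that every ball $B(u,r)$, $r>0$, is stable. It is a closed subset of $T(p)$.

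Let $B$ be stable. For large $k$, the map $\hat S$ attached to $k$ has a solution in $B$, and this solution is $k$-regular by Lemma 2.3(ii). So the $1/k$-neighbourhood of $B$ contains a $\mu_k$-packing of at least $\mu_k^{\gamma-1/k}$ stable balls, where $\mu_k\ge k$.

Choose one of these balls for each $k$. Any cluster point of their centres lies in $B\cap Z$. Thus every stable ball meets $Z$, and $Z\ne\emptyset$.

Now let $V$ be an open set that meets $Z$. It contains a stable ball, and hence the corresponding packings for all large $k$. Each ball of these packings meets $Z$, so $\overline{\dim}_B(Z\cap V)\ge\gamma$. By Baire's theorem, every countable compact cover of $Z$ has a member containing such a set $Z\cap V$. Lemma 2.5 gives $\dim_PZ\ge\gamma$. □

**Theorem 4.7.** *Let $n\ge2$. For typical $S\in\mathcal S_\ell$, every operator $F$ satisfies*
$$\dim_PT(p)\ge\frac{n-1}2\quad\text{for every binding }p,$$
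*with equality for almost every binding $p$. In particular, the problem is well-posed at no binding parameter.*

*Proof.* Put $\gamma=(n-1)/2$. Fix $k$ and a smooth map $S_0$. Choose $\eta\le\eta_0$ so small that $\sigma_0+w_{\eta,\lambda}$ defines a map $S_1\in\mathcal S_\ell$ for every $\lambda\ge1$.

Apply Lemma 4.4 with $L=k$. The number of balls is at least a fixed positive multiple of $\lambda^{n-1}=\mu^\gamma$, where $\mu=\lambda^2$. Hence $S_1\in\mathcal G_k(\gamma,P)$ for large $\lambda$, with $\hat S=S_0$. Since $S_1\to S_0$ as $\lambda\to\infty$, the open set $\mathcal G_k(\gamma,P)$ is dense. The result follows from Lemma 4.6 and Theorem 3.1(ii). □

The next corollary imposes the smallness condition of [13] on the Hausdorff constant $\ell$ instead of the projection constant.

**Corollary 4.8.** *Let $n\ge2$ and let $S$ be as in Theorem 4.7. Let $F$ be strongly monotone with modulus $\alpha>\ell\operatorname{Lip}(F)$. For every $p$, the following are equivalent:*

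*(i) the problem is well-posed at $p$;*

*(ii) $T(p)$ is at most countable;*

*(iii) the unconstrained solution $u_0=F^{-1}(f)$ is feasible.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 4.7. If (iii) holds, then $u_0\in T(p)$. Every approximating sequence is bounded and satisfies $d(u_0,S(u_k)+g_k)\le\ell\|u_k-u_0\|+o(1)$. Testing at the point of $S(u_k)+g_k$ nearest to $u_0$ gives
$$\alpha\|u_k-u_0\|^2\le\langle F(u_k)-f,u_k-u_0\rangle\le\ell\operatorname{Lip}(F)\|u_k-u_0\|^2+o(1).$$
Hence $u_k\to u_0$, which also proves uniqueness. □

*Remark.* The last assertion of [17, Corollary 5.4] states that strict monotonicity implies extended well-posedness. Taking $g=0$ and restricting $S$ to a large ball, Theorem 4.7 shows that this fails for the typical contraction.

## 5. Untranslated Constraints and Infinite-Dimensional Spaces

When $g=0$, the solutions depend only on the normals to $S(u)$ at the point $u$ itself. We show that these normals can be prescribed, in any Hilbert space.

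Let $S_0\in\mathcal S_{\ell_0}$ with $\ell_0<\ell$, and let $\rho>0$. Put
$$d_0(u)=d(u,S_0(u)),\qquad t=d_0-\rho,\qquad U=\{|t|<\rho/2\},\qquad G(u,\xi)=\langle u,\xi\rangle-\sigma_0(u,\xi).$$
The set $U$ is bounded. For $u\in U$, let $\omega(u)$ be the unit vector pointing to $u$ from its projection onto $S_0(u)$. For unit $\xi$, we have $G(u,\xi)\le d_0(u)$ everywhere. On $U$,
$$G(u,\omega(u))=d_0(u),\qquad G(u,\xi)\le d_0(u)\langle\omega(u),\xi\rangle\le d_0(u)-\tfrac\rho4\|\xi-\omega(u)\|^2.\tag{5.1}$$
It follows that, for $u,u'\in U$,
$$\langle\omega(u),u'-u\rangle-\ell_0\|u'-u\|\le t(u')-t(u)\le\langle\omega(u'),u'-u\rangle+\ell_0\|u'-u\|.\tag{5.2}$$

Since $d_0$ and $G(\cdot,\xi)$ are $2$-Lipschitz, (5.1) also gives $\rho\|\omega(u')-\omega(u)\|^2\le16\|u'-u\|$. Consequently $\omega$ is a uniform limit of Lipschitz unit vector fields. To see this, restrict $\omega$ to a maximal $\delta$-separated subset of $U$, where it is $O(\delta^{-1/2})$-Lipschitz, extend it by Kirszbraun's theorem, and normalize. The error is $O(\sqrt\delta)$.

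**Lemma 5.1.** *Let $0<\kappa\le(\ell-\ell_0)/8$, and let $\omega_1$ be a Lipschitz unit field on $U$ with $\|\omega_1-\omega\|\le\kappa$. There is $\beta_0>0$ with the following property. Let $m$ be a Lipschitz unit field on $U$ with $\|m-\omega\|\le\beta_0$, let $r>0$ be small enough, and put*
$$\tilde t=t+\kappa|t|,\qquad q(u)=u-\tilde t(u)\omega_1(u)-rm(u).$$
*Then there is $S_1\in\mathcal S_\ell$ with $D(S_1,S_0)\le2\rho$ such that, for unit $\xi$:*

*(i) if $|t(u)|\le\beta_0$ and $\|\xi-\omega(u)\|\le\beta_0$, then $\sigma_1(u,\xi)=\langle q(u),\xi\rangle+r$;*

*(ii) if $d(u,S_1(u))\le\delta$ and $\sigma_1(u,\xi)-\langle u,\xi\rangle\le\delta$, where $\delta\le\beta_0$, then $u\in U$ and $r\|\xi-m(u)\|^2\le10\delta$.*

*Proof.* Choose $\varepsilon>0$ with $60\varepsilon<\rho\kappa^3$ and $8\varepsilon\operatorname{Lip}(\omega_1)\le\kappa^2$. Let $M$ be a common Lipschitz constant of the functions $G(u,\cdot)$, $u\in U$. Put $\beta_0=\min\{\kappa,\varepsilon/(M+3)\}$, and require $r\le\varepsilon$ and $r\operatorname{Lip}(m)\le\kappa$.

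Let $A(u)=S_0(u)+(\rho-\varepsilon)\mathbb B$ and $V=\{|t|<4\varepsilon/\kappa\}\subset U$. Define
$$S_1(u)=\overline{\operatorname{conv}}\big(A(u)\cup B(q(u),r)\big)\quad(u\in V),\qquad S_1(u)=A(u)\quad(u\notin V).$$
Then $\sigma_1(u,\xi)-\langle u,\xi\rangle$ equals $\max\{X,Y\}$ on $V$ and $X$ elsewhere, where
$$X=\rho-\varepsilon-G(u,\xi),\qquad Y=-\tilde t\,\langle\omega_1,\xi\rangle+\tfrac r2\|\xi-m\|^2.$$
We have $X\ge-t-\varepsilon$ everywhere, and by (5.1),
$$X\ge-t-\varepsilon+\tfrac\rho4\|\xi-\omega\|^2\quad\text{on }U.\tag{5.3}$$

Suppose that $u\in V$ and $Y\ge X$. Then $\frac\rho4\|\xi-\omega\|^2\le15\varepsilon/\kappa$, so $\|\xi-\omega\|<\kappa$. Hence $\langle\omega_1,\xi\rangle\ge1-2\kappa^2$ and $\|\xi-m\|\le2\kappa$. Since $\kappa\le1/8$, this yields
$$0\le Y-X\le\tfrac32\varepsilon-\tfrac\kappa2|t|.$$
Therefore $S_1=A$ wherever $|t|>3\varepsilon/\kappa$. Moreover, $S_0(u)\subset S_1(u)\subset S_0(u)+(\rho+\varepsilon)\mathbb B$ for all $u$.

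To prove $S_1\in\mathcal S_\ell$, it suffices to show that $\sigma_1(\cdot,\xi)$ is locally $\ell$-Lipschitz. By the preceding paragraph, we need only check $\langle q(\cdot),\xi\rangle$ on the open subset of $V$ where $\|\xi-\omega\|<\kappa$. There the increment of this function is
$$\big(\langle\Delta u,\xi\rangle-\Delta t\big)+\big(\Delta t-\Delta\tilde t\big)+\Delta\tilde t\,\big(1-\langle\omega_1,\xi\rangle\big)-\tilde t\,\langle\Delta\omega_1,\xi\rangle-r\langle\Delta m,\xi\rangle.$$
By (5.2) and the choice of constants, the five terms are bounded by $\|\Delta u\|$ times $\ell_0+\kappa$, $2\kappa$, $\kappa$, $\kappa$ and $\kappa$, respectively. These numbers add up to less than $\ell$.

Under the assumptions of (i), $X\le(M+1)\beta_0-\varepsilon\le-2\beta_0\le Y$. This proves (i).

Under the assumptions of (ii), the inequality $X\le\delta$ gives $t\ge-2\varepsilon$, and $d(u,S_1(u))\le\delta$ gives $t\le2\varepsilon$. So $u\in V$, and (5.3) gives $\|\xi-\omega\|<\kappa$. If $t>0$, then in the direction $m(u)$ both $X$ and $Y$ are at most $-t/2$, whence $t\le2d(u,S_1(u))\le2\delta$. In all cases $\tilde t\le4\delta$, and so
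$$\delta\ge Y\ge-4\delta+\tfrac r2\|\xi-m\|^2.\qquad\square$$

**Theorem 5.2.** *Let $E=\mathbb R^n$, $n\ge2$. For typical $S\in\mathcal S_\ell$, every operator $F$ and every binding parameter of the form $p=(f,0)$ satisfy*
$$\dim_PT(p)=n-1.$$

*Proof.* By Theorem 3.1(i) and Lemma 4.6, it suffices to show that $\mathcal G_k(n-1,E\times\{0\})$ is dense for each $k$.

Take a smooth $S_0$ and an arbitrarily small $\rho<1/(3k)$, and put $\hat S=S_0+\rho\mathbb B$. By (5.1) and the envelope theorem, $t$ has on $U$ the uniformly continuous gradient $\nabla t=\omega-\nabla_u\sigma_0(u,\omega)$. We choose constants in the order $\kappa,\beta,s,\mu,r$, with $\mu$ large and the others small.

Take $\omega_1$ and $\beta_0$ as in Lemma 5.1, and a Lipschitz unit field $\omega_2$ with $\|\omega_2-\omega\|\le\beta^2$. Let $m(u)$ be the normalization of
$$\omega_2(u)+\beta\nabla_z\psi(\mu u,0).$$
For small $\beta$, we have $\|m-\omega\|\le\beta_0$ for every $\mu$. Let $S_1$ be the map given by Lemma 5.1.

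Let $u_0$ be a $k$-regular solution for $\hat S$ with $g=0$. Then $G(u_0,\nu(u_0))=\rho\ge d_0(u_0)$, so $t(u_0)=0$ and $\nu(u_0)=\omega(u_0)$. There is $s\le1/k$, independent of $F,f,u_0,\mu$, such that on $B(u_0,s)$ we have $|t|\le\beta_0$ and both $\nu$ and $\omega$ are within $\beta^2$ of $\omega(u_0)$. Lemma 4.2 applies to $\phi=t$ with $\xi_0=\omega(u_0)$.

Let $u_1$ be one of the resulting zeros, and put $\xi=\omega(u_1)$ and $\zeta=\nabla t(u_1)$. Take $c$ from Lemma 4.1 for $(\mu u_1,0,\zeta)$. For $u=(c+y)/\mu$ with $y\in\mathbb B$,
$$m(u)-\nu(u)=\beta\Pi_\xi y+O(\beta^2),\qquad|\mu t(u)-\langle\zeta,y\rangle|\le2\theta+o(1).$$
Here and below, the constants in $O(\cdot)$ are absolute, and $o(1)\to0$ uniformly as $\mu\to\infty$.

Let $x'$ maximize $\langle\cdot,\nu(u)\rangle$ over $S'(u)$. By Lemma 5.1(i) and Lemma 2.4,
$$R':=u-x'=\tilde t(u)\omega_1(u)+r\big(m(u)-\nu(u)\big)+e,$$
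where $\|e\|\le r\beta^2$ for all $S'$ in a neighbourhood of $S_1$ independent of $F,f,u_0$. Put
$$a=(r\beta)^{-1}\Pi_\xi\Pi_{\omega_1(u)}R',\qquad b=\mu\langle R',\omega_1(u)\rangle.$$
Then
$$\|a-\Pi_\xi y\|=O(\kappa+\beta),\qquad|b-\langle\zeta,y\rangle|\le2\theta+O(\kappa+\mu r)+o(1).$$
With our order of choices, (4.1) holds. Lemma 4.3 gives $y$ and $x'$ with $a=0$ and $b=0$. Since $\langle\xi,\omega_1(u)\rangle>0$, this forces $R'=0$.

Thus each of at least $(c_0s\mu)^{n-1}\ge\mu^{n-1-1/k}$ balls contains a solution for $S'$. Since $D(S_1,\hat S)\le3\rho<1/k$, we obtain $S_1\in\mathcal G_k(n-1,E\times\{0\})$. Finally, $D(S_1,S_0)\le2\rho$, which proves density. □

In infinite dimensions, the field $m$ can be chosen to avoid $\nu$ altogether.

**Theorem 5.3.** *Assume that:*

*(i) $E$ is a separable infinite-dimensional Hilbert space;*

*(ii) $F$ is a fixed Lipschitz operator, for instance the identity.*

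*Then, for typical $S\in\mathcal S_\ell$, the set of binding parameters has an open dense subset on which $(\mathrm{QVI})_p$ has no solution and no approximating sequence.*

*Proof.* Call $(S,p)$ *obstructed* if
$$\inf_{u\in E}\max\Big\{d(u,S(u)+g),\ \sup_{v\in S(u)+g}\langle F(u)-f,u-v\rangle\Big\}>0.$$
Nearly feasible points lie in a bounded set, on which $F$ is bounded. So this condition is open in $(S,p)$, and it excludes approximating sequences.

We claim that, if $p$ is binding for $S_0$, then $S_0$ is a limit of maps $S_1$ with $(S_1,p)$ obstructed. Translating and slightly shrinking the values, we may assume that $g=0$ and $S_0\in\mathcal S_{\ell_0}$ with $\ell_0<\ell$. Take an arbitrarily small $\rho>0$ such that $\|F(u)-f\|\ge\rho$ whenever $d_0(u)\le3\rho$. Then $\nu$ is Lipschitz on $U$.

Let $\Sigma$ be the unit sphere, fix $e\in\Sigma$, and let $\mathcal R:\mathbb B\to\Sigma$ be the retraction of Lemma 2.6. Fix an integer $J\ge2\operatorname{Lip}(\mathcal R)$. For $\xi\in\Sigma$, put
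$$a_j=\mathcal R\big((1-j/J)e+(j/J)\xi\big),\qquad0\le j\le J.$$
Consecutive points are at distance at most $1$. The orthogonal reflection in the line $\mathbb R(a_{j-1}+a_j)$ sends $a_{j-1}$ to $a_j$. The product $O_\xi$ of these reflections is orthogonal, is Lipschitz in $\xi$ for the operator norm, and satisfies $O_\xi e=\xi$.

For small $\beta>0$, the cap $\Sigma\cap B(e,\beta)$ is bi-Lipschitz equivalent to a ball of $e^\perp$. By Lemma 2.6, there is a Lipschitz map $\mathcal R_\beta:\Sigma\to\Sigma$ that retracts the cap onto its boundary and is the identity elsewhere.

Take $\beta_0$ from Lemma 5.1, let $3\beta\le\beta_0$, and choose a Lipschitz unit field $\omega_2$ with $\|\omega_2-\omega\|\le\beta$. The field
$$m(u)=O_{\nu(u)}\,\mathcal R_\beta\big(O_{\nu(u)}^{-1}\omega_2(u)\big)$$
is Lipschitz on $U$ and satisfies $\|m-\omega\|\le3\beta$ and $\|m-\nu\|\ge\beta$. Let $S_1$ be the map given by Lemma 5.1, so that $D(S_1,S_0)\le2\rho$.

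Suppose that $\delta\le\min\{\rho,\beta_0\}$ and
$$d(u,S_1(u))\le\delta,\qquad\sup_{v\in S_1(u)}\langle F(u)-f,u-v\rangle\le\rho\delta.$$
Then $d_0(u)\le3\rho$, and hence $\sigma_1(u,\nu(u))-\langle u,\nu(u)\rangle\le\delta$. Lemma 5.1(ii) gives $r\beta^2\le10\delta$. This is impossible for small $\delta$, which proves the claim.

By the claim, for each fixed $p$, the maps $S$ for which $p$ is binding but $(S,p)$ is not obstructed form a nowhere dense set. Remove these sets for all $p$ in a countable dense subset of $P$. For every remaining $S$, the obstructed binding parameters are open and dense among all binding parameters. □
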